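# Parallel hybrid methods for asymptotically quasi-nonexpansive mappings: the Banach spaces in which they exist, and a substitute in the others

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Banach spaces, hybrid projection methods are usually stated for mappings that are quasi-nonexpansive with respect to the Lyapunov functional $\phi$. We determine what is possible when $\phi$ is replaced by the norm. In a uniformly convex and uniformly smooth space, the shrinking projection method converges for all nonexpansive mappings with a fixed point if and only if the space has Kalton's property (M). Some hybrid method with finitely many evaluations per step does so if and only if the space has Opial's property. In particular, in $L^p[0,1]$, $p\ne2$, every hybrid method fails on a constant mapping. We then construct a projection-free method that converges strongly for every finite family of closed asymptotically quasi-nonexpansive mappings with a common fixed point, in every uniformly convex space. Under uniform smoothness, a variant converges to the sunny nonexpansive retraction of the initial point.

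## 1 Introduction

Throughout, $E$ is a real Banach space and $C\subset E$ is nonempty, closed and convex. We write $F(T)$ for the fixed point set of $T:C\to C$, and $P_D$ for the metric projection onto $D$. Nonexpansive mappings satisfy $\|Tx-Ty\|\le\|x-y\|$ for all $x,y$. For quasi-nonexpansive mappings this is required only when $y\in F(T)$.

Building on the hybrid method of Nakajo and Takahashi [16], Takahashi, Takeuchi and Kubota [21] introduced the shrinking projection method in 2008. Its unrelaxed form is

$$
\begin{aligned}
&u\in E,\quad C_1=C,\quad x_1=P_Cu,\\
&C_{n+1}=\{v\in C_n:\|v-Tx_n\|\le\|v-x_n\|\},\\
&x_{n+1}=P_{C_{n+1}}u.
\end{aligned}\tag{1}
$$

In a Hilbert space it converges strongly to $P_{F(T)}u$. Bauschke, Chen and Wang [4] treated quasi-nonexpansive $T$ without assuming that $I-T$ is demiclosed.

The sets $\{v:\|v-y\|\le\|v-x\|\}$ are all convex only in Hilbert spaces [1]. Matsushita and Takahashi [13] restored convexity by using
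$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$$
and the associated generalized projection $\Pi$, where $J$ is the normalized duality mapping. In this setting Anh and Hieu [3], using the farthest point rule of Anh and Chung [2], proved strong convergence of the parallel scheme

$$
\begin{aligned}
&y_n^i=J^{-1}(\alpha_nJx_n+(1-\alpha_n)JT_i^nx_n),\quad i=1,\dots,N,\\
&\bar y_n=\text{the point }y_n^i\text{ farthest from }x_n,\\
&C_{n+1}=\{v\in C_n:\phi(v,\bar y_n)\le\phi(v,x_n)+\epsilon_n\},\\
&x_{n+1}=\Pi_{C_{n+1}}x_0
\end{aligned}
$$

for uniformly Lipschitz, asymptotically quasi $\phi$-nonexpansive mappings.

Passing to $\phi$ changes the class of mappings. A conditional expectation on $L^p$, for instance, is nonexpansive but need not be quasi $\phi$-nonexpansive. For the norm itself much less is known. The hybrid methods of Xu [24] and of Matsushita and Takahashi [14] for nonexpansive mappings use the sets
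$$\overline{\rm co}\,\{z\in C:\|z-Tz\|\le t_n\|x_n-Tx_n\|\},$$
so a single step involves the values of $T$ on all of $C$. The anchored methods of [19, 20] require $T$ to be nonexpansive or asymptotically nonexpansive. For asymptotically quasi-nonexpansive mappings outside Hilbert spaces, the strong convergence theorems known to us need additional hypotheses. Typical ones are compactness, or a condition forcing $\liminf{\rm dist}(x_n,F(T))=0$ (see [10, 12]).

We prove the following for uniformly convex and uniformly smooth spaces.

* A convergent hybrid method with finitely many evaluations per step exists **if and only if $E$ has Opial's property** (Theorems 1 and 2).
* Method (1) itself converges **if and only if $E$ has property (M)** (Theorem 3).
* Without projections, **strong convergence is always attainable**, and the limit can be made the sunny nonexpansive retraction of the initial point (Theorems 4 and 5). Theorem 4 needs no smoothness.

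The negative statements hold already for one nonexpansive mapping. Theorems 1, 4 and 5 hold for finite families of closed asymptotically quasi-nonexpansive mappings, with no compactness, demiclosedness, Lipschitz or summability assumption. Finally, Theorem 6 exhibits a space isomorphic to $\ell^2$ in which no method of any kind converges for all pairs of nonexpansive mappings.

Section 2 contains definitions and auxiliary facts. Section 3 contains the theorems and closes with an explicit example in $L^4$.

## 2 Preliminaries

Except in Theorem 6, $E$ is uniformly convex. It is therefore reflexive and has the Kadec–Klee property: $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Closed balls are denoted by $B(x,r)$.

**Definition 1.** The space $E$ has

1. *Opial's property* [18] if $\liminf\|w_j\|<\liminf\|w_j-x\|$ whenever $w_j\rightharpoonup0$ and $x\ne0$;
2. *property (M)* [9] if $\limsup\|a-w_j\|=\limsup\|b-w_j\|$ whenever $w_j\rightharpoonup0$ and $\|a\|=\|b\|$.

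**Lemma 1** [23]. *For each $\varrho>0$ there is a continuous, strictly increasing function $g=g_\varrho$ on $[0,\infty)$, with $g(0)=0$, such that*
$$\Big\|\frac{x+y}2\Big\|^2\le\frac12\|x\|^2+\frac12\|y\|^2-g(\|x-y\|),\qquad x,y\in B(0,\varrho).$$

**Lemma 2** [15, Section 2.8]. *In a reflexive space, each point of the weak closure of a bounded set is the weak limit of a sequence from that set.*

If $E$ is uniformly smooth, then $J$ is single-valued and uniformly continuous on bounded sets. Put
$$\sigma(t)=\sup\{\|x+y\|^2-\|x\|^2-2\langle y,Jx\rangle:\|x\|\le1,\ \|y\|\le t\}.$$
Since $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$, we have $\sigma(t)/t\to0$ as $t\to0$. By homogeneity,
$$\|x+y\|^2\le\|x\|^2+2\langle y,Jx\rangle+\varrho^2\sigma(t)\qquad(\|x\|\le\varrho,\ \|y\|\le t\varrho).\tag{2}$$

A *mean* on a set $W$ is a positive linear functional $\mu$ on the bounded real functions on $W$, with $\mu(1)=1$. We fix a free ultrafilter $\mathcal U$ on $\mathbb N$. "For almost all $j$" means for all $j$ in some member of $\mathcal U$. To a bounded sequence $\{w_j\}$ we associate the $1$-Lipschitz function
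$$\tau(x)=\lim_{\mathcal U}\|x-w_j\|.$$
The first part of the next lemma is the usual asymptotic center argument [8].

**Lemma 3.** *(i) Let $\mu$ be a mean on a bounded set $W\subset E$, and let $h(x)=\mu_w\|x-w\|^2$. Then $h$ has a unique minimizer on $C$, and every minimizing sequence converges to it. In particular, $\tau$ has a unique minimizer on $E$.*

*(ii) If $E$ is uniformly smooth, $w_j\rightharpoonup0$ and $\|b\|=1$, then $\limsup_{M\to\infty}(\tau(Mb)-M)\le0$.*

*Proof.* (i) The function $h$ is continuous and coercive. For a minimizing sequence $\{x_k\}$, Lemma 1 gives
$$g(\|x_k-x_l\|)\le\tfrac12h(x_k)+\tfrac12h(x_l)-\inf_Ch\to0.$$
So every minimizing sequence converges, and interlacing two of them proves uniqueness. The function $\tau^2$ has the form $h$.

(ii) Let $R=\sup\|w_j\|$. By (2), $\tau(Mb)^2\le M^2+M^2\sigma(R/M)$. Hence $\tau(Mb)-M\le M\sigma(R/M)/2\to0$. ∎

**Definition 2.** A mapping $T$ is *closed* if $x_n\to x$ and $Tx_n\to y$ imply $Tx=y$. A family $T_1,\dots,T_N:C\to C$ is *admissible* if each $T_i$ is closed, $F=\bigcap_iF(T_i)\ne\emptyset$, and there are numbers $k_n\ge1$ with $k_n\to1$ such that
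$$\|T_i^nx-v\|\le k_n\|x-v\|\qquad(x\in C,\ v\in F,\ n\ge1,\ 1\le i\le N).$$

This includes every finite family of closed asymptotically quasi-nonexpansive mappings with a common fixed point.

All our algorithms use one parallel step, modelled on [2, 3]. Let $S_nx$ be a point farthest from $x$ among
$$T_i^nx,\quad T_i^{n+1}x,\qquad i=1,\dots,N,$$
and put $\kappa_n=\max\{k_n,k_{n+1}\}$. For quasi-nonexpansive mappings we instead take $S_nx$ farthest from $x$ among $T_1x,\dots,T_Nx$, and put $\kappa_n=1$.

**Lemma 4.** *For an admissible family:*

*(i) $\|S_nx-v\|\le\kappa_n\|x-v\|$ for $x\in C$ and $v\in F$;*

*(ii) if $z_l\in C$, $z_l\to z$ and $S_{n_l}z_l\to z$, then $z\in F$;*

*(iii) $F$ is closed and convex.*

*Proof.* Part (i) is immediate.

In (ii), the farthest point rule gives $T_i^{n_l}z_l\to z$ and $T_i(T_i^{n_l}z_l)\to z$ for each $i$. In the quasi-nonexpansive case it gives $T_iz_l\to z$. In either case closedness yields $T_iz=z$.

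The set $F$ is closed because the $T_i$ are. Let $x$ be the midpoint of $v,v'\in F$. Lemma 1, applied to $S_nx-v$ and $v'-S_nx$, gives
$$g(2\|S_nx-x\|)\le(\kappa_n^2-1)\|v-v'\|^2/4\to0.$$
Thus $x\in F$ by (ii). ∎

For the negative results we need to say what a method is.

**Definition 3.** A *method* is a deterministic rule with access to the mappings only through their values. In step $n$ it evaluates them at finitely many points, each chosen according to the previous answers, and then outputs $x_n\in E$. Its other computations are unrestricted.

A method is *hybrid with anchor $u$* for a class of families if there is a sequence $\eta_n\to0$ such that, for every member of the class,
$$\|x_n-u\|\le{\rm dist}(u,F)+\eta_n,\qquad n\ge1.\tag{3}$$

Condition (3) holds whenever $x_n$ is, up to the tolerance $\eta_n$, a point nearest to $u$ in a set containing $F$. It does not matter how that set is built. For $u=0$ the metric and generalized projections coincide, so the definition also covers methods based on $\Pi$.

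## 3 Main results

### 3.1 Parallel hybrid methods

Our first algorithm keeps the nonconvex cuts and projects onto the weak closure of their intersection.

**Theorem 1.** *Let $E$ be uniformly convex with Opial's property, and let $\{T_i\}_{i=1}^N$ be admissible. Let $u\in E$, $\omega\ge{\rm dist}(u,F)$ and $0\le\eta_n\to0$. Generate $\{x_n\}$ by*

$$
\begin{aligned}
&C_1=C\cap B(u,\omega),\\
&D_n=\text{the weak closure of }C_n,\\
&x_n\in D_n,\quad\|x_n-u\|\le{\rm dist}(u,D_n)+\eta_n,\\
&y_n=S_nx_n,\\
&C_{n+1}=\{v\in C_n:\|v-y_n\|\le\kappa_n\|v-x_n\|\}.
\end{aligned}\tag{4}
$$

*Then (3) holds, and $\{x_n\}$ converges strongly to $x^\dagger=P_Fu$.*

*Proof.* We argue in four steps.

*Step 1. The sequence is well defined and satisfies (3).*

By Lemma 4(i), $x^\dagger\in C_n$ for all $n$. The sets $D_n$ are therefore nonempty, weakly compact, decreasing and contained in $C_1$. So $x_n$ exists, even if $\eta_n=0$, and (3) holds. The numbers ${\rm dist}(u,D_n)$ increase to some $d\le\|x^\dagger-u\|$, and $\|x_n-u\|\to d$.

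*Step 2. If $x_{n_l}\rightharpoonup z$, then $x_{n_l}\to z$.*

The point $z$ belongs to every $D_n$. Hence
$$d\le\|z-u\|\le\lim_l\|x_{n_l}-u\|=d,$$
and the Kadec–Klee property applies.

*Step 3. The point $z$ belongs to $F$.*

The sequence $\{y_n\}$ is bounded by Lemma 4(i). Let $g=g_\varrho$, where $\varrho$ exceeds the diameter of $C_1\cup\{y_n:n\ge1\}$.

Fix $n$. Since $z\in D_{n+1}$, Lemma 2 provides $v_j\in C_{n+1}$ with $v_j\rightharpoonup z$. We may assume that $\|v_j-z\|\to r_n\le2\omega$. Opial's property, Lemma 1 and the definition of $C_{n+1}$ give
$$r_n^2\le\liminf_j\Big\|v_j-\frac{z+y_n}2\Big\|^2\le\frac12r_n^2+\frac12\kappa_n^2\big(r_n+\|x_n-z\|\big)^2-g(\|y_n-z\|).$$
Consequently
$$2g(\|y_n-z\|)\le\kappa_n^2\big(r_n+\|x_n-z\|\big)^2-r_n^2.$$
The right-hand side tends to $0$ along $n=n_l$. So $y_{n_l}\to z$, and $z\in F$ by Lemma 4(ii).

*Step 4. The whole sequence converges to $x^\dagger$.*

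We have $z\in F$ and $\|z-u\|=d\le\|x^\dagger-u\|$, so $z=x^\dagger$. Thus every subsequence of the bounded sequence $\{x_n\}$ has a further subsequence converging strongly to $x^\dagger$. ∎

**Remark 1.** In contrast with the asymptotic results of [3], $F$ may be unbounded. The number $\omega$ need not be known either. If all the $C_n$ are nonempty, Steps 2 and 3 produce a point of $F\cap B(u,\omega)$. So if $\omega$ is too small, some $C_n$ is empty, and one restarts with $2\omega$.

Without Opial's property, no choice of cuts works. Let $\mathcal N(u,\omega)$ be the class of nonexpansive mappings $T:E\to E$ that have a fixed point in $B(u,\omega)$.

**Theorem 2.** *Let $E$ be uniformly convex and uniformly smooth, without Opial's property. For every $u\in E$ and $\omega>0$ there are $c\in B(u,\omega)$ and $\gamma>0$ with the following property. Every hybrid method with anchor $u$ for $\mathcal N(u,\omega)$, when applied to the constant mapping $T\equiv c$, satisfies*
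$$\limsup_n\|x_n-u\|\le\|c-u\|-\gamma.$$
*In particular, the fixed point $c$ is not a weak cluster point of $\{x_n\}$.*

*Proof.* The proof has two steps. The second is a resisting oracle argument in the sense of [17].

*Step 1. There is a bounded sequence $\{w_j\}$ such that the minimizer $c$ of $\tau$ satisfies*
$$\tau(u)<\|c-u\|\le\omega.\tag{5}$$

Since Opial's property fails, after passing to a subsequence we obtain $w_j\rightharpoonup0$ and $x\ne0$ with $\tau(x)\le\tau(0)$. The minimizer $c$ of $\tau$ is unique, so $c\ne0$.

Put $u'=-Mc/\|c\|$. Then $\|c-u'\|=M+\|c\|$, whereas Lemma 3(ii) gives $\tau(u')<M+\|c\|$ for large $M$. Applying one dilation and one translation to $w_j$, $c$ and $u'$, we arrange that $u'=u$ and $\|c-u\|\le\omega$.

*Step 2. If (5) holds, then the iterates for $T\equiv c$ satisfy $\|x_n-u\|\le\tau(u)+\eta_n$.*

Fix $n$, and let $A$ be the finite set of points evaluated in the first $n$ steps. We have $\tau(c)<\tau(a)$ for every $a\ne c$. Hence, for almost all $j$,
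$$\|a-w_j\|\ge\|c-w_j\|\quad(a\in A),\qquad\|w_j-u\|<\|c-u\|.$$
For such $j$ we have $w_j\ne c$. Define
$$T^{(j)}x=c+\Big(1-\frac{\|x-w_j\|}{\|c-w_j\|}\Big)_+(w_j-c).$$
This mapping is nonexpansive and fixes $w_j$, so it belongs to $\mathcal N(u,\omega)$. It equals $c$ on $A$. The method therefore produces the same $x_n$ for $T^{(j)}$ as for $T$.

Applying (3) to $T^{(j)}$ gives $\|x_n-u\|\le\|w_j-u\|+\eta_n$. Passing to the limit along $\mathcal U$ proves the claim. The theorem follows with $\gamma=\|c-u\|-\tau(u)$. ∎

Theorems 1 and 2 together give a characterization.

**Corollary 1.** *Let $E$ be uniformly convex and uniformly smooth. The following are equivalent:*

1. *$E$ has Opial's property.*
2. *For all $C$, $u$, admissible families and $\omega\ge{\rm dist}(u,F)$, algorithm (4) converges strongly to $P_Fu$.*
3. *For some $u$ and $\omega>0$, there is a hybrid method with anchor $u$ for $\mathcal N(u,\omega)$ whose iterates always have a weak cluster point in $F(T)$.*

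**Remark 2.** The schemes of [14, 24] converge in all uniformly convex and uniformly smooth spaces. By Theorem 2, outside Opial spaces their sets cannot be replaced by any sets containing $F(T)$ that are built from finitely many values of $T$.

### 3.2 The shrinking projection method

We now decide when the weak closures in (4) can be omitted. For an admissible family of quasi-nonexpansive mappings, consider the parallel form of (1):

$$
\begin{aligned}
&C_1=C,\quad x_1=P_Cu,\\
&C_{n+1}=\{v\in C_n:\|v-S_nx_n\|\le\|v-x_n\|\},\\
&x_{n+1}\in C_{n+1},\quad\|x_{n+1}-u\|\le{\rm dist}(u,C_{n+1})+\eta_{n+1}.
\end{aligned}\tag{6}
$$

Tolerances are included because a nonconvex set may have no nearest point.

**Theorem 3.** *Let $E$ be uniformly convex and uniformly smooth, and let $0<\eta_n\to0$.*

*(i) If $E$ has property (M), every sequence generated by (6) converges strongly to $P_Fu$. Nearest points then exist, and $\eta_n=0$ is also allowed.*

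*(ii) If $E$ lacks property (M), there are $C$, $u$ and a nonexpansive $T:C\to C$ with $F(T)\ne\emptyset$ such that no sequence generated by (6) has a weak cluster point in $F(T)$.*

*Proof of (i).* Let $w_j\rightharpoonup0$. By (M), there is a function $\psi$ such that
$$\limsup_j\|x-w_j\|^2=\psi(\|x\|),\qquad x\in E.$$
The function $\psi$ is convex. Lemma 1, applied to $x-w_j$ and $-x-w_j$, gives $\psi(0)<\psi(t)$ for $t>0$. Hence $\psi$ is strictly increasing. Applying this to subsequences shows that $E$ has Opial's property.

Suppose that $v_j\rightharpoonup z$ and $\|v_j-y\|\le\|v_j-x\|$. Taking $w_j=v_j-z$, we obtain $\psi(\|y-z\|)\le\psi(\|x-z\|)$, and therefore $\|z-y\|\le\|z-x\|$. So each $C_n$ is weakly sequentially closed.

Let $\omega={\rm dist}(u,F)+\sup\eta_n$. By Lemma 2, the sets $C_n\cap B(u,\omega)$ are weakly compact. They contain $x_n$ and have the same distance from $u$ as $C_n$. Thus (6) is an instance of (4), and Theorem 1 applies.

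*Proof of (ii).* Suppose first that Opial's property fails. Take $w_j,c,u$ as in (5), with $C=E$ and $T\equiv c$. Each set
$$C_n=\{v:\|v-c\|\le\|v-x_k\|\ \text{for }k<n\}$$
contains $w_j$ for almost all $j$. Hence $\|x_n-u\|\le\tau(u)+\eta_n$, and $c$ is not a weak cluster point.

From now on $E$ has Opial's property. Since (M) fails, after scaling and passing to a subsequence there is $w_j\rightharpoonup0$ such that $\tau$ is not constant on the unit sphere. Opial's property, applied along subsequences, gives
$$\tau(0)<\tau(x)\qquad(x\ne0).\tag{7}$$

*Step 1. There are unit vectors $a,b$ with $\tau(a)>\tau(b)$ and $\langle a,Jb\rangle<0$.*

Otherwise $\tau(a)\le\tau(b)$ for all unit vectors with $\langle a,Jb\rangle<0$. Let $a,b$ be unit vectors with $\|a-b\|<1$. Then $\langle a,J(-b)\rangle<0$ and $\langle-b,Jb\rangle<0$, so
$$\tau(a)\le\tau(-b)\le\tau(b).$$
By symmetry, $\tau$ is locally constant on the sphere. Since (M) fails, $E$ is infinite-dimensional and its sphere is connected. So $\tau$ is constant there, a contradiction.

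*Step 2. Construction of $T$.*

Choose $\lambda>1$ so that $c=\lambda b$ satisfies $\tau(c)<\tau(a)$. Put
$$H=\{v:\|v-c\|\le\|v-a\|\},\qquad K=H\cap B(c,\lambda),$$
$$Tx=\Big(1-\frac{\min\{\|x-a\|,\|x-c\|\}}\lambda\Big)_+c.$$
The mapping $T$ is nonexpansive, takes values in the segment $[0,c]$, and satisfies $Ta=Tc=c$. It vanishes on $H\setminus K$.

We have $T0\ne0$. So a fixed point has the form $x=sc$ with $0<s\le1$, and it satisfies
$$\min\{\|x-a\|,\|x-c\|\}=(1-s)\lambda=\|x-c\|.$$
Thus $F(T)\subset K$.

By the triangle inequality, $\|v\|\ge(\lambda-1)/2$ on $H$. Lemma 1, applied to $c$ and $c-v$, therefore yields $\gamma>0$ such that $\|c-v/2\|\le\lambda-3\gamma/2$ for all $v\in K$. Pairing with $Jb$ gives
$$\langle v,Jb\rangle\ge3\gamma\qquad(v\in K).\tag{8}$$

*Step 3. Choice of $u$ and $C$.*

Put
$$u=-Mb,\qquad C=\{v:\langle v-a,J(a-u)\rangle\ge0\}.$$
Then $P_Cu=a$, and (8) gives ${\rm dist}(u,K)\ge M+3\gamma$. As $M\to\infty$ we have $J(a-u)/M\to Jb$. By Step 1 and Lemma 3(ii), we can fix $M$ so large that
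$$\langle a,J(a-u)\rangle<0<\langle b,J(a-u)\rangle,\qquad\tau(u)<M+\gamma.$$
It follows that $[0,c]\subset C$, so $T$ maps $C$ into itself. Also $w_j\in C$ for large $j$, because $w_j\rightharpoonup0$.

*Step 4. The iterates stay away from $F(T)$.*

Dilating the whole example multiplies $\gamma$ by the same factor, so it suffices to treat the case $\sup\eta_n\le\gamma$. We have $x_1=a$ and $C_2=C\cap H$. We claim that each $C_n$, $n\ge2$, contains $w_j$ for almost all $j$.

For $n=2$ this follows from $\tau(c)<\tau(a)$. If it holds for $n$, then
$$\|x_n-u\|\le\tau(u)+\eta_n<M+2\gamma.$$
Hence $x_n\in H\setminus K$, so $x_n\ne0$ and $Tx_n=0$. The new cut is $\|v\|\le\|v-x_n\|$. By (7), almost all $w_j$ satisfy it, which proves the claim.

Thus $x_n\in B(u,M+2\gamma)$ for all $n\ge2$. This ball is weakly closed and disjoint from $F(T)$. ∎

All three possibilities occur.

**Corollary 2.** *Let $1<p<\infty$ and $p\ne2$.*

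1. *In $\ell^p$, method (6) always converges strongly to $P_Fu$.*
2. *In $\ell^p\oplus_2\mathbb R$, method (6) can fail, but method (4) always converges strongly to $P_Fu$.*
3. *In $L^p[0,1]$, every hybrid method for $\mathcal N(u,\omega)$ fails on a constant mapping.*

*Proof.* For $w_j\rightharpoonup0$ in $\ell^p$, one has $\|x-w_j\|^p-\|w_j\|^p\to\|x\|^p$. This gives (M) for $\ell^p$ and Opial's property for $\ell^p\oplus_2\mathbb R$. In the latter space, the distances of $(e_j,0)$, $j\ge2$, from the unit vectors $(e_1,0)$ and $(0,1)$ are $2^{1/p}$ and $2^{1/2}$. So (M) fails there. Finally, $L^p[0,1]$ lacks Opial's property [18]. ∎

### 3.3 Parallel methods without projections

To obtain strong convergence in spaces such as $L^p$, one must give up (3). We replace the increasing quantity $\|x_n-u\|$ by a score $s_n$, which records a guaranteed decrease of the squared distance to the fixed points. Each step averages $x_n$ either with $S_nx_n$ or with an earlier iterate, whichever gives the highest score.

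**Theorem 4.** *Let $E$ be any uniformly convex Banach space, and let $\{T_i\}_{i=1}^N$ be admissible. Let $x_1\in C$, and let $\omega>0$ satisfy $\omega\ge{\rm dist}(x_1,F)$. Put $\varrho=\omega\sup\kappa_n$, $g=g_\varrho$, $\epsilon_n=(\kappa_n^2-1)\omega^2$ and $s_1=0$. Generate $\{x_n\}$ by*

$$
\begin{aligned}
&y_n=S_nx_n,\\
&L_n=\{(x_1,s_1),\dots,(x_n,s_n),(y_n,s_n-\epsilon_n)\},\\
&(z_n,t_n)\in\arg\max_{(z,t)\in L_n}\big\{t/2+g(\|z-x_n\|)\big\},\\
&x_{n+1}=\frac{x_n+z_n}2,\qquad s_{n+1}=\frac{s_n+t_n}2+g(\|z_n-x_n\|).
\end{aligned}\tag{9}
$$

*Then $\{x_n\}$ converges strongly to a point of $F$. Moreover, $s_n\ge0$ and*
$$\|x_n-v\|^2+s_n\le\|x_1-v\|^2\qquad(v\in F\cap B(x_1,\omega)).\tag{10}$$

*Proof.* There are three steps.

*Step 1. The scores are nondecreasing and satisfy (10).*

Since $(x_n,s_n)\in L_n$, we have $s_{n+1}\ge s_n\ge0$. Fix $v\in F\cap B(x_1,\omega)$, and assume (10) up to index $n$. Then $\|x_k-v\|\le\omega$ for $k\le n$. By Lemma 4(i),
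$$\|y_n-v\|\le\varrho,\qquad\|y_n-v\|^2\le\|x_n-v\|^2+\epsilon_n.$$
So every $(z,t)\in L_n$ satisfies $\|z-v\|\le\varrho$ and $\|z-v\|^2+t\le\|x_1-v\|^2$. Lemma 1, applied to $x_n-v$ and $z_n-v$, gives (10) for $n+1$.

Taking $v=P_Fx_1$ shows that $s_n$ increases to a finite limit $s$.

*Step 2. The sequence $\{x_n\}$ is Cauchy.*

For $k\le n$, the pair $(x_k,s_k)$ belongs to $L_n$. Hence
$$g(\|x_n-x_k\|)\le s_{n+1}-\frac{s_n+s_k}2\le s-s_k.$$
It follows that $x_n\to x^*$ for some $x^*\in C$.

*Step 3. The limit belongs to $F$.*

Comparison with the last element of $L_n$ gives
$$g(\|y_n-x_n\|)\le s_{n+1}-s_n+\epsilon_n/2\to0.\tag{11}$$
Thus $S_nx_n\to x^*$, and Lemma 4(ii) applies. ∎

**Remark 3.** In $L^p$ with $1<p\le2$, one can take $g(t)=(p-1)t^2/4$ for every $\varrho$ [23]. For quasi-nonexpansive mappings, (9) then has no parameters. Summing (11) gives
$$\min_{k\le n}\max_i\|T_ix_k-x_k\|\le\frac{2\,{\rm dist}(x_1,F)}{\sqrt{(p-1)n}}.$$
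The same proof of Theorem 4 covers a sequential version that uses one index $i$ per step, provided each index recurs infinitely often.

**Remark 4.** Deducing the Cauchy property from a bounded monotone quantity is the mechanism of the Brézis–Browder principle [6]. Averaging certified quadratic bounds is used for Euclidean convex minimization in [7].

Theorem 4 does not identify the limit. In uniformly smooth spaces there is a canonical candidate.

**Lemma 5.** *Let $E$ be uniformly convex and uniformly smooth, and let $\{T_i\}_{i=1}^N$ be admissible. For every $u\in C$ there is a unique $q=Q_Fu\in F$ such that*
$$\langle u-q,J(v-q)\rangle\le0\qquad(v\in F).\tag{12}$$
*The mapping $Q_F$ is a sunny nonexpansive retraction of $C$ onto $F$.*

Here "sunny" means that $Q_F$ is constant on the part of the ray from $q$ through $u$ that lies in $C$. The proof adapts the minimization technique of Reich [19] and of Takahashi and Ueda [22]. For the related theory of optimal sets, see [5].

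*Proof.* Given $x\in C$, apply Theorem 4 with $x_1=x$ for a sequence of values $\omega\to\infty$. Let $Rx$ be a weak cluster point of the resulting limits. By (10) and Lemma 4(iii),
$$Rx\in F,\qquad\|Rx-v\|\le\|x-v\|\quad(v\in F).$$

Fix $v_0\in F$. For each $m\ge1$, define
$$w_0^m=v_0,\qquad w_{k+1}^m=R\big(w_k^m+(u-w_k^m)/m\big).$$
These points lie in $W=F\cap B(v_0,\|u-v_0\|)$. For $v\in F$, inequality (2) gives, with $\varrho$ independent of $k$ and $m$,
$$\|w_{k+1}^m-v\|^2\le\|w_k^m-v\|^2+\frac2m\langle u-w_k^m,J(w_k^m-v)\rangle+\varrho^2\sigma(1/m).$$
Sum over $k<m^2$ and divide by $2m$. For the mean
$$\mu(f)=\lim_{m,\mathcal U}\ m^{-2}\sum_{k<m^2}f(w_k^m)$$
we obtain
$$\mu_w\langle u-w,J(w-v)\rangle\ge0\qquad(v\in F).\tag{13}$$

Let $q$ minimize $h(x)=\mu_w\|x-w\|^2$ on $C$. Since $W\subset F$, we have $h(S_nq)\le\kappa_n^2h(q)$. Lemma 3(i) gives $S_nq\to q$, so $q\in F$.

Next, $h(q)\le h(q+t(u-q))$ for $0<t<1$. Using (2) and letting $t\to0$ gives
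$$\mu_w\langle u-q,J(w-q)\rangle\le0.$$
Subtracting (13) with $v=q$ shows that $\mu_w\|w-q\|^2=0$. Hence $\mu(f)=f(q)$ for every function $f$ that is bounded on $W$ and continuous at $q$. Now (13) becomes (12).

If $q,q'\in F$ satisfy (12) for $u,u'$ respectively, adding the two inequalities gives
$$\|q-q'\|^2\le\langle u-u',J(q-q')\rangle.$$
This proves uniqueness and nonexpansiveness. By (12) and uniqueness, $Q_F$ is a sunny retraction. ∎

To approximate $Q_Fu$, we run several copies of (9), called *rows*, in parallel. Fix $u\in C$ and $\omega>0$ with $\omega\ge2\,{\rm dist}(u,F)$. All rows use this $\omega$. Put
$$\beta_j=\omega\Big(\frac1j\sum_{l=1}^j\big(l\sigma(1/l)+2/l\big)\Big)^{1/2}.$$
Then $\beta_j>0$ and $\beta_j\to0$.

At time $n$ there are $n$ rows. Row $j$ has a starting point $a_j$ and a current point $z_j^n$. Initially $a_1=z_1^1=u$. The following operations are performed at time $n$.

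1. Output $x_n=z_{j_n}^n$, where $j_n$ is the largest $j\le n$ such that $\|z_i^n-z_j^n\|\le2\beta_i+2\beta_j$ for all $i\le j$.
2. For $2\le j\le n+1$, compute $b_j^n=\frac1ju+(1-\frac1j)z_{j-1}^n$. If $j=n+1$ or $\|b_j^n-a_j\|>\omega/j^2$, start row $j$ afresh from $a_j=z_j^{n+1}=b_j^n$.
3. Advance every other row by one step of (9).

The output rule is a form of Lepskii's balancing principle [11].

**Theorem 5.** *Let $E$ be uniformly convex and uniformly smooth, and let $\{T_i\}_{i=1}^N$ be admissible. Then the outputs $x_n$ converge strongly to $q=Q_Fu$.*

*Proof.* We proceed in three steps.

*Step 1. Every row converges to a point of $F$.*

Since $Q_F$ is a nonexpansive retraction, $\|u-q\|\le2\,{\rm dist}(u,F)\le\omega$. A row started in $B(q,\omega)$ satisfies the hypotheses of Theorem 4, and it stays in that ball by (10). By induction, all points of the scheme lie in $B(q,\omega)$.

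Row 1 is never restarted, so it converges to some $z_1\in F$. Suppose that row $j-1$ converges to $z_{j-1}\in F$. Then
$$b_j^n\to b_j:=\tfrac1ju+(1-\tfrac1j)z_{j-1}.$$
Successive starting points of row $j$ are terms of this convergent sequence and are more than $\omega/j^2$ apart. So row $j$ is restarted only finitely often, and its final starting point satisfies $\|a_j-b_j\|\le\omega/j^2$. By Theorem 4, the row converges to some $z_j\in F$ with
$$d_j:=\|z_j-q\|\le\|a_j-q\|.$$

*Step 2. We have $d_j\le\beta_j$.*

For $j\ge2$, inequalities (2) and (12) give
$$\|b_j-q\|^2\le(1-1/j)\,d_{j-1}^2+\omega^2\sigma(1/j).$$
Also $d_j^2\le\|a_j-q\|^2\le\|b_j-q\|^2+2\omega^2/j^2$. Hence
$$jd_j^2\le(j-1)d_{j-1}^2+\omega^2\big(j\sigma(1/j)+2/j\big).$$
Since $d_1\le\omega\le\beta_1$, summation proves the claim.

*Step 3. The outputs converge to $q$.*

Fix $m$. For large $n$, we have $\|z_i^n-q\|\le2\beta_i$ for all $i\le m$. The index $m$ then passes the test in the output rule, so $j_n\ge m$. Thus $j_n\to\infty$, and for large $n$
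$$\|x_n-q\|\le\|z_{j_n}^n-z_m^n\|+\|z_m^n-q\|\le2\beta_{j_n}+4\beta_m.$$
Letting first $n$ and then $m$ tend to infinity completes the proof. ∎

Uniform convexity of the given norm cannot be replaced by the existence of an equivalent uniformly convex norm, whatever method is used.

**Theorem 6.** *Let $E=\mathbb R\times\ell^2$ with the norm $\max\{|s|,\|y\|_2\}$. No method converges, even weakly, to a common fixed point for every pair of nonexpansive mappings $T_1,T_2:E\to E$ that has one.*

*Proof.* For a nonempty set $\mathcal P$ of pairs $(a,r)\in\ell^2\times(0,\infty)$, put
$$f(y)=\inf_{(a,r)\in\mathcal P}\big(\|y-a\|_2^2+r^2\big)^{1/2},$$
$$T_1(s,y)=(f(y),y),\qquad T_2(s,y)=(0,y).$$
The function $f$ is $1$-Lipschitz. So both mappings are nonexpansive, and $F=\{0\}\times f^{-1}(0)$.

Given a method, we build $\mathcal P$ while it runs, answering each evaluation with the current $f$. The set $\mathcal P$ consists of a positive and a negative chain, which start at $(2e_1,\frac12)$ and $(-2e_1,\frac12)$. One chain is active at a time, initially the positive one.

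After each evaluation and each output, we extend the active chain from its last pair $(a,r)$ by the pair $(a+re_k,r/2)$. We have
$$\|y-a-re_k\|_2^2+r^2/4=\|y-a\|_2^2+r^2+\big(r^2/4-2r\langle y-a,e_k\rangle\big).$$
We choose $k$ so large that the last bracket is positive at each of the finitely many points evaluated so far. Then no earlier answer changes.

Write the outputs as $(s_n,y_n)$. We switch to the negative chain when $\langle y_n,e_1\rangle>\frac12$, and to the positive chain when $\langle y_n,e_1\rangle<-\frac12$.

The final $f$ agrees with all the answers given. Its zeros are exactly the limits of the centers $a$ along the infinite chains, and at least one chain is infinite. Hence $F\ne\emptyset$, and the method completes every step.

The centers in a chain move a total distance of at most $1$. So a zero coming from the positive chain has first coordinate at least $1$, and a zero coming from the negative chain has first coordinate at most $-1$.

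If there are infinitely many switches, $\langle y_n,e_1\rangle$ does not converge. Otherwise one chain, say the positive one, is eventually always active. Then the only zero of $f$ has first coordinate at least $1$, while $\langle y_n,e_1\rangle\le\frac12$ for large $n$. In both cases the outputs fail to converge weakly to a point of $F$. ∎

Our last example gives a numerical value for the gap in Theorem 2.

**Example.** Let $E=L^4[0,1]$, $T\equiv0$, $u\ne0$ and $\omega\ge\|u\|$. Let $\theta$ be the $1$-periodic function equal to $1$ on $[0,8/9)$ and to $-2$ on $[8/9,1)$. Put
$$w_j(s)=u(s)\,\theta(js)/6.$$
Since $\int_0^1\theta^3=0$, we have $w_j^3\rightharpoonup0$ in $L^{4/3}$. The inequality
$$\|w_j-x\|^4\ge\|w_j\|^4-4\int_0^1xw_j^3$$
then shows that $0$ is the minimizer of $\tau$. On the other hand,
$$\frac{\tau(u)^4}{\|u\|^4}=\int_0^1\Big(1-\frac\theta6\Big)^4=\frac89\Big(\frac56\Big)^4+\frac19\Big(\frac43\Big)^4=\frac{379}{486}<0.94^4.$$
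So (5) holds with $c=0$. By Step 2 of the proof of Theorem 2, every hybrid method with anchor $u$ for $\mathcal N(u,\omega)$ satisfies
$$\liminf_n\|x_n\|\ge0.06\,\|u\|.$$
Thus, for the zero mapping and any anchor, at least six percent of the initial error remains in the limit. The methods of Theorems 4 and 5 converge strongly to $0$.
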